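\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Sharp threshold for the echo chamber of social learning agents on homogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine when a large homogeneous network keeps social learning agents in a restless multi-armed bandit out of the ``echo chamber.'' We use the model of Mori, Nakayama and Hisakado in continuous time. Each of $M$ good arms turns bad at rate $q_C$. An agent without a good arm searches with probability $1-p$ and otherwise copies from neighbors, with success probability $q_O$. The $N$ agents form a regular network that converges locally to an arbitrary infinite vertex-transitive graph $G$ of finite degree, and we let $N,M\to\infty$ at fixed $p$. Let $\kappa$ be the exponential growth rate of the expected size of a first-passage ball on $G$. For $q_C>\kappa q_O$, the mean stationary fraction of agents with a good arm is of order $1-p$. For $q_C<\kappa q_O$, it is bounded below uniformly in $p<1$, and the mean number of arms known within distance $r$ of an agent remains exponential in $r$ as $p\to1$. Hence the echo chamber is avoided for some $q_C>0$ if and only if $G$ has exponential volume growth. We settle the critical point $q_C=\kappa q_O$ when $G$ is a tree. The dynamics is not monotone, and the proof steers one arm along routes that outrun the disturbance it causes.
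\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Copying is a cheap way to learn, but it produces no new information. In a changing environment, a population of imitators depends on the few members who still search \cite{Rogers}. This tension appeared clearly in a tournament of learning strategies on a restless multi-armed bandit (rMAB), a slot machine with many arms whose payoffs change at random \cite{Rendell}. Strategies that mostly copied did best, while populations that only copied did badly. The collapse of performance under excessive copying is called an ``echo chamber'' \cite{Pentland}.

Mori, Nakayama and Hisakado \cite{MNH} proposed a minimal model of this effect. Agents who do not know a good arm copy with probability $p$ and search with probability $1-p$. When a good arm turns bad, everyone who knows it loses it at once. In their setting everyone observes everyone. They found a Yule distribution of agents over arms and a transition in the size of the fluctuations. Their echo chamber is a finite-size effect: performance vanishes as $p\to1$ for a fixed number $N$ of agents, but not if $N\to\infty$ first. They posed the problem of agents who can copy only through a network, and suggested that a phase with many arms might then exist even for large $p$. Later work treated the strategic choice of $p$ with one good arm and no network \cite{NHM,NNHM}.

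We locate the threshold of this network problem for homogeneous networks, by which we mean regular graphs that converge locally to an infinite vertex-transitive graph $G$ of finite degree. Examples are periodic lattices, random regular graphs and the cube-connected cycles. On such networks the echo chamber can persist in an infinite population. It does so if arms turn bad at a rate above the first-passage growth rate of $G$, measured in units of the copying rate. Below that rate, an arbitrarily small amount of searching sustains a fixed level of performance, and many arms coexist. The second phase is nonempty exactly when $G$ has exponential volume growth, so the network need not be an expander. We treat the critical point itself only for trees.

The closest earlier work concerns a model of immune response, in which pathogens spread to empty sites, mutate at birth, and are killed one whole type at a time. Schinazi and Schweinsberg \cite{SS} proved extinction on $\mathbb{Z}^n$ for rare mutations. Liggett, Schinazi and Schweinsberg \cite{LSS} proved survival on a regular tree, for every positive mutation rate, when one type grows faster than it dies. Their condition agrees with our threshold for the tree. Their proof extracts a branching process from disjoint subtrees, and it concerns survival rather than stationary density. In economics, Ref.~\cite{DGH} studies the estimation of a changing state on a network, and Ref.~\cite{JMM} shows that learning through noisy independent relays requires a number of sources exponential in their distance.

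For percolation, the contact process and other additive systems, it is known in great generality that first moments locate the transition \cite{AB,Swart,CS}. Those proofs use monotonicity, which is not available here: a short-lived arm can block a long-lived one. There is a further difficulty. An arm that stays good for a long time blocks a second arm, which frees a third, which may in turn block the first. So a low stationary density does not by itself imply that a new arm spreads freely.

Our proof uses the fact that this disturbance cannot travel faster than information does. We construct routes along which an arm travels slightly faster than information typically does, at a small cost in probability. On these routes the arm meets almost only the undisturbed system. The graphical construction we use is due to Harris \cite{Harris}, and the bound by a change of measure and Jensen's inequality is standard in large deviation theory. To our knowledge, the routes and their use in place of monotonicity are new.

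Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:fast} treats a rapidly changing environment and evaluates the growth rate. Section~\ref{sec:slow} contains the main estimate, for a slowly changing environment. In Sec.~\ref{sec:PTE} we deduce the phase transition on finite networks and describe the phase with many arms. Section~\ref{sec:con} summarizes the results and lists open problems. The routes are constructed in Appendix~\ref{app}.

\section{\label{sec:model}Model}

The agents are the $N$ vertices of a simple $d$-regular graph $H$, with $d\ge2$. The rMAB has $M$ good arms. An agent either knows one good arm, and is \emph{informed}, or knows none. We fix $q_I,q_O\in(0,1]$, $q_C>0$, $p\in[0,1)$ and a sample size $b\in\{1,\dots,d\}$. Time is continuous, and each agent takes a turn at rate $1$. An informed agent keeps his arm. An uninformed agent acts as follows.
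\begin{itemize}
\item With probability $1-p$ he searches. He succeeds with probability $q_I$, and then learns a uniformly chosen good arm.
\item With probability $p$ he copies. He draws a uniformly random ordered list of $b$ distinct neighbors. If the list contains an informed agent, he adopts the arm of the first such agent with probability $q_O$.
\end{itemize}
Each good arm turns bad at rate $q_C$. All agents who know it then become uninformed, and a new good arm, known to nobody, takes over its label. On the complete graph, $b=d$ gives the continuous-time form of the model in Ref.~\cite{MNH}, and $b=1$ gives the proportional rule mentioned in Ref.~\cite{NNHM}.

The state with no informed agent can be reached from every state, so the stationary law is unique. Let $\rho(x)$ be the stationary probability that $x$ is informed, and let $N_1$ be the number of informed agents. The performance is $\rho=\E(N_1)/N$. We put $A=pq_O$ and $B=(1-p)q_I$. An agent becomes informed at rate at least $B$ and loses his arm at rate $q_C$. Hence
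\begin{equation}
\rho\ge\frac{B}{B+q_C}.\label{eq:trivial}
\end{equation}

Let $G$ be an infinite connected vertex-transitive graph of degree $d$, with a root $o$. We write $\ball(x,r)$ for the ball of radius $r$ around $x$. A vertex of $H$ is \emph{$r$-good} if its ball of radius $r$ is isomorphic to $\ball(o,r)$ as a rooted induced subgraph. Graphs $H_N$ \emph{converge locally} to $G$ if, for every $r$, the fraction of $r$-good vertices tends to $1$ \cite{BS}. We write $\rho_N$ for the performance on $H_N$, and we say that there is an \emph{echo chamber} if
\[
\lim_{p\to1}\limsup_{N\to\infty}\rho_N=0 .
\]

The threshold is defined by a growth process on $G$. Start from the set $\{o\}$. Each member of the set, at rate $1$, draws a list of $b$ neighbors and adds them to the set. For $b=1$ this is Richardson's model \cite{Richardson}, that is, first-passage percolation with exponential passage times. Let $S(t)$ be the expected size of the set at time $t$, and put
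\begin{equation}
\kappa=\lim_{t\to\infty}\frac1t\ln S(t).\label{eq:kappa}
\end{equation}
We check below that the limit exists. It depends only on $G$ and $b$.

\begin{theorem}\label{thm:main}
Let the $d$-regular graphs $H_N$ converge locally to $G$, and let $M=M_N\to\infty$ at any rate.
\begin{enumerate}
\item[(a)] If $q_C>\kappa q_O$, there is $C<\infty$ such that $\limsup_N\rho_N\le C(1-p)$ for all $p\in[0,1)$.
\item[(b)] If $q_C<\kappa q_O$, there is $c>0$ such that $\liminf_N\rho_N\ge c$ for all $p\in[0,1)$.
\item[(c)] We have $\kappa>0$ if and only if $G$ has exponential growth, that is, $\lim_r r^{-1}\ln|\ball(o,r)|>0$.
\end{enumerate}
\end{theorem}

For the proofs we take $p>0$, measure time in units of $1/A$, and set
\[
q=q_C/A,\qquad \varepsilon=B/A .
\]
Each vertex carries two independent Poisson processes. \emph{Copy marks} have rate $1$, and each carries a random list of $b$ neighbors. \emph{Search marks} have rate $\varepsilon$. Marks act only on uninformed agents. At a copy mark the agent adopts the arm of the first informed agent in the list, if there is one. At a search mark he learns the arm attached to the mark.

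We also run the model on $G$, with $M=\infty$. There each search mark creates a new arm. Every arm, including those of the initial configuration, stays good for an independent exponential \emph{lifetime} of rate $q$.

A \emph{path} with $j\ge0$ steps from $(y,s)$ to $(x,t)$ consists of vertices $y=z_0,\dots,z_j=x$ and times $s<t_1<\dots<t_j\le t$, such that $z_i$ has a copy mark at time $t_i$ whose list contains $z_{i-1}$. We then write $(y,s)\to(x,t)$. On any $d$-regular graph, the mean number of $j$-step paths from time $0$ to $(x,t)$ is $(bt)^j/j!$. Summing over these paths, we get for $z\ge1$
\begin{equation}
\E\Big(\sum_{\rm paths}z^{\rm steps}\Big)=e^{zbt},\qquad
\Pr(\text{some path has at least $r$ steps})\le e^{3bt-r}.\label{eq:paths}
\end{equation}

The \emph{cone} of a set of space-time points consists of all points from which a path leads to the set. By Eq.~(\ref{eq:paths}), the cone of $(x,t)$ contains finitely many marks. These marks, the initial states in the cone and the lifetimes of the arms involved determine the state of $x$ at time $t$. This defines the process on $G$ for every initial configuration. If $x$ is informed at time $t$, tracing the copying events backward gives a path, his \emph{line of descent}. It starts at a search mark or at an initially informed agent.

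On $G$, put $P_t(y,x)=\Pr((y,0)\to(x,t))$. Read backward in time, the cone of $(o,t)$ is the growth process above, so $S(t)=\sum_yP_t(y,o)$. Marks in disjoint time intervals are independent, which gives
\begin{equation}
P_{s+t}(y,x)\le\sum_zP_s(y,z)P_t(z,x).\label{eq:sub}
\end{equation}
By transitivity, $\ln S$ is subadditive. It is also nondecreasing, so the limit in Eq.~(\ref{eq:kappa}) exists.

\section{\label{sec:fast}Rapidly Changing Case $q>\kappa$}

Consider the process on $G$ from any initial configuration. A union bound over the starting point of the line of descent gives
\begin{equation}
\Pr(o\text{ is informed at time }t)\le S(t)e^{-qt}+\varepsilon\int_0^tS(s)e^{-qs}\,ds .\label{eq:upper}
\end{equation}
For $q>\kappa$, the first term vanishes as $t\to\infty$ and the integral stays bounded.

We next prove Theorem~\ref{thm:main}(c). By Eq.~(\ref{eq:paths}) with $z=e$, the mean number of paths with more than $3bt$ steps is at most $1$. In the other direction, the copy marks at a vertex that list a given neighbor have rate $b/d$. Following a fixed shortest path of $j$ edges therefore takes mean time $jd/b$, and by Markov's inequality $P_t(y,o)\ge1/2$ when $\dist(y,o)\le bt/(2d)$. Thus
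\[
\tfrac12\,|\ball(o,bt/(2d))|\le S(t)\le|\ball(o,3bt)|+1 ,
\]
which proves (c).

The $d$-regular tree with $d\ge3$ can be solved exactly. There $P_t(y,o)$ is the probability that a Poisson variable of mean $bt/d$ is at least $\dist(y,o)$. Summing over $y$, we find
\begin{equation}
S(t)=\frac{d\,e^{(d-2)bt/d}-2}{d-2},\qquad \kappa=\frac{b(d-2)}{d}.\label{eq:tree}
\end{equation}

\section{\label{sec:slow}Slowly Changing Case $q<\kappa$}

In this section we work on $G$ and prove the following estimate. It holds for every initial configuration, so it needs no information about the stationary state.

\begin{proposition}\label{prop}
Let $0<q_0<q_1<\kappa$. There are $c,C>0$ and $\varepsilon_0\in(0,1/2]$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is a finitely supported probability measure $\nu$ on the pairs $(y,t)$ with $\dist(o,y)\le C\ln(1/\varepsilon)$ and $0\le t\le C\ln(1/\varepsilon)$, such that
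\[
\sum_{(y,t)}\nu(y,t)\Pr(y\text{ is informed at time }t)\ge c
\]
for every $q\in[q_0,q_1]$ and every configuration at time $0$.
\end{proposition}

We will show that if few agents were informed, then arms found at different places would reach $o$ with probabilities whose sum exceeds $1$. This is impossible, because $o$ knows at most one arm.

\subsection{Routes}

A \emph{route} of length $n$ is any sequence of vertices $\sigma=(x_0,\dots,x_n)$. Given a time step $u>0$ and an integer $R\ge1$, define
\[
\pi(y,x)=\Pr\big((y,0)\to(x,u)\text{ in at most $R$ steps}\big),\qquad
\pi(\sigma)=\prod_{k=1}^n\pi(x_{k-1},x_k).
\]
If $\pi(\sigma)>0$, consecutive points of $\sigma$ are within distance $R$. We think of an arm that is due at $x_k$ at time $ku$.

Put $\Lambda_k=\ball(x_k,R+1)$. For integers $1\le K\le k\le n$, let $O_k$ be the event that, for some $0\le j\le k-K$, there is a path from $\Lambda_j\times\{(j-1)u\}$ to $\Lambda_k\times\{ku\}$. On this event, a disturbance created long before can catch up with the schedule.

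\begin{lemma}\label{lem:routes}
Let $0<\kappa'<\kappa$. There are $u$ and $R$ with the following property. For every $\eta>0$ there is $K$ such that, for all large $n$, there is a finite set $\mathcal R$ of routes of length $n$ that end at $o$, have distinct starting points, have $\pi(\sigma)>0$, and satisfy
\begin{eqnarray}
&&\sum_{\sigma\in\mathcal R}\pi(\sigma)\ge e^{\kappa'un},\label{eq:R1}\\
&&\sum_{k=K}^n\Pr(O_k)\le\eta n\quad\text{for every }\sigma\in\mathcal R.\label{eq:R2}
\end{eqnarray}
\end{lemma}

This lemma involves only the copy marks. It is proved in Appendix~\ref{app}. It is important that $u$ and $R$ do not depend on $\eta$.

\subsection{Steering one arm along a route}

We start the process at time $-2u$ from an arbitrary configuration. Fix a route $\sigma$ with $x_n=o$ and $\pi(\sigma)>0$. Let $U_\sigma$ be the event that, at time $(n+2)u$, agent $o$ knows an arm created by a search mark at $x_0$. For $K\le k\le n$, let $X_k$ be the event that at least one of the following holds:
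\begin{enumerate}
\item[(i)] $O_k$ occurs;
\item[(ii)] the cone of $\Lambda_k\times\{ku\}$ contains a search mark later than $(k-K)u$;
\item[(iii)] this cone contains a point $(y,(k-K)u)$ at which $y$ is informed.
\end{enumerate}

\begin{lemma}\label{lem:steer}
There are $c_1,C_1>0$, depending only on $d,u,R,q_0$, such that for $0<\varepsilon\le1$, $q\ge q_0$ and $1\le K\le n$,
\[
\Pr(U_\sigma)\ge c_1\,\varepsilon\,e^{-qu(n+3)}\,\pi(\sigma)\,
\exp\Big(-C_1K-C_1\sum_{k=K}^n\Pr(X_k)\Big).
\]
\end{lemma}

The probabilities $\Pr(X_k)$ refer to the ordinary process, in which no arm is planted or kept alive.

\begin{proof}
Constants $C$ in this proof depend only on $d,u,R,q_0$. We call the time interval $((k-1)u,ku]$ \emph{slab} $k$. For $1\le i\le n$, fix a shortest path $\Gamma_i$ in $G$ from $x_{i-1}$ to $x_i$. It lies in $\ball(x_i,R)$ and has at most $R+1$ vertices.

\emph{Step 1: the steering rule.} Let $E_{-1}$ be the event that $x_0$ is uninformed at time $-u$. It occurs if $x_0$ has no mark in slab $-1$ and his initial arm, if any, turns bad in that slab. So
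\[
\Pr(E_{-1})\ge c_0\equiv e^{-2u}(1-e^{-q_0u}).
\]
Let $E_0$ be the event that $x_0$ has exactly one mark in slab $0$, and that it is a search mark whose arm has lifetime greater than $(n+3)u$. Then $\Pr(E_0)\ge\varepsilon u\,e^{-2u}e^{-qu(n+3)}$. We call this arm $a$, and we call all other arms \emph{foreign}. The arm $a$ is still good at time $(n+2)u$.

For $k=1,\dots,n$ we define, on $E_{-1}\cap\dots\cap E_{k-1}$, an event $E_k$ and an index $j_k\le k$. On $E_k$, agent $x_{j_k}$ will know $a$ at time $ku$. We start from $j_0=0$ and call $\ell_k=k-j_k$ the \emph{lag}.

If $\ell_{k-1}=0$, slab $k$ is \emph{normal}. Then $E_k$ is the event that $(x_{k-1},(k-1)u)\to(x_k,ku)$ in at most $R$ steps. It depends only on the copy marks of slab $k$ in $\ball(x_k,R)$. We set $j_k=k$ if $x_k$ knows $a$ at time $ku$, and $j_k=k-1$ otherwise.

If $\ell_{k-1}\ge1$, slab $k$ is a \emph{repair} slab. Write $j=j_{k-1}$ and define the \emph{corridor} $\mathcal C_k=\Gamma_{j+1}\cup\dots\cup\Gamma_k$. Let $j_k$ be the largest $i\in\{j,\dots,k\}$ such that no agent of $\Gamma_{j+1}\cup\dots\cup\Gamma_i$ knows a foreign arm at time $(k-1)u$. In this union choose, by a fixed rule, a self-avoiding walk $z_0,\dots,z_r$ from $x_j$ to $x_{j_k}$; if $j_k=j$, take $r=0$. Let $E_k$ be the event that the only marks of slab $k$ in $\mathcal C_k$ are $r$ copy marks, located at $z_1,\dots,z_r$ in this order of time, and that the list at each $z_i$ begins with $z_{i-1}$. On $E_k$, the arm $a$ reaches $x_{j_k}$, and no agent of $\mathcal C_k$ acquires a foreign arm during the slab.

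The sequence $j_k$ is nondecreasing. Let $\mu_k$ be the conditional probability of $E_k$ given the earlier slabs. In a normal slab, $\mu_k=\pi(x_{k-1},x_k)$. In a repair slab, $r\le|\mathcal C_k|\le2(R+1)\ell_{k-1}$, and
\[
\mu_k=e^{-(1+\varepsilon)u|\mathcal C_k|}\,\frac{(u/d)^r}{r!}\ge e^{-C\ell_{k-1}^2}.
\]
In both cases,
\begin{equation}
\mu_k\ge\pi(x_{k-1},x_k)\,e^{-C\ell_{k-1}^2}.\label{eq:mu}
\end{equation}

The rule never inspects the remaining lifetime of a foreign arm. So, given the history up to any time $iu$, the remaining lifetimes of the foreign arms that are still good are independent and exponential with rate $q$.

Two more slabs remove the final lag. If $\ell_n\ge1$, we ask that in slab $n+1$ the set $\Gamma_{j_n+1}\cup\dots\cup\Gamma_n$ has no marks and all foreign arms known in it turn bad. In slab $n+2$ we carry $a$ through this set to $o$, as in a repair slab. Hence, on $E_{-1}\cap\dots\cap E_n$, the conditional probability of $U_\sigma$ given the history up to time $nu$ is at least $e^{-C\ell_n^2}$. This also holds if $\ell_n=0$.

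\emph{Step 2: change of measure.} Let $\omega$ be a collection of marks and lifetimes with law $\Pr(\,\cdot\mid E_{-1})$. It drives the \emph{undisturbed process}. We build a second collection $\hat\omega$, which drives the \emph{steered process}, by modifying slabs $0,1,\dots,n$ of $\omega$ in turn. We replace
\begin{itemize}
\item in slab $0$, all marks at $x_0$;
\item in a normal slab $k$, the copy marks in $\ball(x_k,R)$;
\item in a repair slab $k$, all marks in $\mathcal C_k$.
\end{itemize}
The replacement is a fresh sample conditioned on $E_k$. The type of the slab and the event $E_k$ are computed from the steered process. Everything else is kept, including the lifetimes of the initial arms and of the retained search marks. The marks of the fresh samples are called \emph{new}. Let $Q$ be the joint law of $\omega$ and $\hat\omega$. The statement above on remaining lifetimes also holds for the steered process under $Q$.

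Given the earlier slabs, slab $k$ of $\hat\omega$ has the law of the marks conditioned on $E_k$. So every function $Y\ge0$ of the marks and lifetimes satisfies
\[
\E(Y;\,E_{-1}\cap\dots\cap E_n)=\Pr(E_{-1})\Pr(E_0)\,\E_Q\big(Y(\hat\omega)\,\mu_1\cdots\mu_n\big).
\]
We take $Y=e^{-C\ell_n^2}$ and use Eq.~(\ref{eq:mu}) and Jensen's inequality. With $c_1=c_0ue^{-2u}$, we obtain
\begin{equation}
\Pr(U_\sigma)\ge c_1\varepsilon\,e^{-qu(n+3)}\pi(\sigma)\exp\Big(-C\sum_{k=1}^n\E_Q(\ell_k^2)\Big).\label{eq:jensen}
\end{equation}

\emph{Step 3: lags are caused by visits of foreign arms.} For $1\le k\le n$, we say that an arm \emph{visits} slab $k$ if, in the steered process, an agent of $\Lambda_k$ knows it at some time in $[(k-1)u,ku]$. Let $T_k$ be the event that a foreign arm visits slab $k$. Let $F_k$ be the event that some foreign arm visits slab $k$ and none of the slabs $1,\dots,k-1$. Put $V_0=d^{R+2}\ge|\Lambda_k|$.

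Suppose that $\ell_k=\ell\ge1$, and put $i=j_k+1=k-\ell+1$. We claim that $T_i$ occurs, and that if $\ell\ge2$, some foreign arm known in $\Lambda_i$ at time $iu$ is still good at time $(k-1)u$.

If slab $k$ is normal, then $\ell=1$ and $i=k$. The path provided by $E_k$ stays in $\ball(x_k,R)$, and all its lists lie in $\Lambda_k$. If no foreign arm visited slab $k$, this path would carry $a$ to $x_k$. Hence $T_k$ occurs.

If slab $k$ is a repair slab, then by the definition of $j_k$ an agent of $\Gamma_i$ knows a foreign arm at time $(k-1)u$. This proves the claim when $i=k$. Suppose that $i<k$. Every slab $k'$ with $i<k'<k$ has $j_{k'-1}\le i-1<k'-1$, so it is a repair slab whose corridor contains $\Gamma_i$. No agent of $\Gamma_i$ acquires a foreign arm in these slabs. The arm was therefore already known in $\Gamma_i$ at time $iu$, which proves the claim.

At most $V_0$ arms are known in $\Lambda_i$ at time $iu$. The claim thus gives, for $1\le\ell\le k$,
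\[
Q(\ell_k=\ell)\le V_0\,e^{-q_0u(\ell-2)}\,Q(T_{k-\ell+1}).
\]
Next, a foreign arm that visits slab $i$ makes its first visit in some slab $i'\le i$. If $i'<i$, it is good throughout $[i'u,(i-1)u]$. Since agents keep a good arm, it is then known in $\Lambda_{i'}$ at time $i'u$. Hence
\[
Q(T_i)\le\sum_{i'=1}^iV_0\,e^{-q_0u(i-i'-1)}\,Q(F_{i'}).
\]
Summing the last two bounds, we get
\begin{equation}
\sum_{k=1}^n\E_Q(\ell_k^2)\le C\sum_{k=1}^nQ(F_k).\label{eq:lag}
\end{equation}

\emph{Step 4: first visits are detected by the undisturbed process.} We show that for $k\ge K$, the event $F_k$ implies $\omega\in X_k$.

Let $a'$ be a foreign arm whose first visit is in slab $k$. Let $t$ be the first time in $[(k-1)u,ku]$ at which an agent $z\in\Lambda_k$ knows $a'$, and consider his line of descent in the steered process. This line uses no new mark. Indeed, the only new search mark creates $a$, and new marks in repair slabs transmit only $a$. If a new mark in a normal slab $j\le k$ transmitted $a'$ at a time $s\le t$, then an agent of $\Lambda_j$ would know $a'$ just before $s$. For $j<k$ this would be an earlier visit, and for $j=k$ it would contradict the choice of $t$.

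The line of descent is therefore a path of $\omega$, and it lies in the $\omega$-cone of $\Lambda_k\times\{ku\}$. If it starts at a search mark later than $(k-K)u$, then (ii) holds. Otherwise it passes through a point $(y,(k-K)u)$ at which $y$ is informed in the steered process. If $y$ is also informed there in the undisturbed process, then (iii) holds.

In the remaining case the two processes differ at $(y,(k-K)u)$. The collections $\omega$ and $\hat\omega$ agree outside the set
\[
\bigcup_{j=0}^n\ball(x_j,R)\times((j-1)u,\infty).
\]
The state at a point is determined by its cone, so the $\omega$-cone of $(y,(k-K)u)$ meets one of the sets in this union. Its index satisfies $(j-1)u<(k-K)u$, that is, $j\le k-K$. Thus $\omega$ has a path from $\Lambda_j\times\{(j-1)u\}$ to $(y,(k-K)u)$, and from there to $(z,ku)$. So (i) holds.

It follows that $Q(F_k)\le\Pr(X_k\mid E_{-1})\le\Pr(X_k)/c_0$ for $k\ge K$. We bound $Q(F_k)$ by $1$ for $k<K$. Equations~(\ref{eq:jensen}) and (\ref{eq:lag}) now give the lemma.
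\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Choose $\kappa'\in(q_1,\kappa)$. Take $u,R$ from Lemma~\ref{lem:routes}, and then $c_1,C_1$ from Lemma~\ref{lem:steer}. Put
\[
\Delta=(\kappa'-q_1)u,\qquad\eta=\Delta/(8C_1),
\]
and take $K$ from Lemma~\ref{lem:routes}. By Eq.~(\ref{eq:paths}), there is $L$ such that, with probability at least $1-\eta$, the cone of $\Lambda_k\times\{ku\}$ lies in $\ball(x_k,L)$ at all times from $(k-K)u$ on. Put $V=|\ball(o,L)|$. None of these constants depends on $\varepsilon$ or $n$. We have
\[
\Pr(X_k)\le\Pr(O_k)+\eta+\varepsilon KuV+\sum_{y\in\ball(x_k,L)}\Pr\big(y\text{ is informed at time }(k-K)u\big).
\]
Let $\rho_\sigma$ be the average of the probabilities in the last sum, over all $K\le k\le n$ and $y\in\ball(x_k,L)$. For $\sigma\in\mathcal R$, Eq.~(\ref{eq:R2}) gives
\[
\sum_{k=K}^n\Pr(X_k)\le n\,(2\eta+\varepsilon KuV+V\rho_\sigma).
\]

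Let $\bar\rho$ be the average of $\rho_\sigma$ over $\mathcal R$, with weights proportional to $\pi(\sigma)$. The routes have distinct starting points, so the events $U_\sigma$ are disjoint. We sum Lemma~\ref{lem:steer} over $\mathcal R$ and apply Jensen's inequality and Eq.~(\ref{eq:R1}). The result is
\[
1\ge c_1\varepsilon\,e^{-3q_1u-C_1K}\cdot\exp\Big(n\big[\Delta-C_1(2\eta+\varepsilon KuV+V\bar\rho)\big]\Big).
\]

Choose $\varepsilon_0\le1/2$ with $C_1\varepsilon_0KuV\le\Delta/4$. For $\varepsilon\le\varepsilon_0$, take $n=\lceil C'\ln(1/\varepsilon)\rceil$. Here the constant $C'$ is so large that $n\ge K$, Lemma~\ref{lem:routes} applies, and $c_1\varepsilon e^{-3q_1u-C_1K}\ge e^{-n\Delta/4}$. Then
\[
\bar\rho\ge\frac{\Delta}{4C_1V}.
\]
After a time shift by $2u$, the quantity $\bar\rho$ is an average of the required form. It involves distances at most $nR+L$ and times at most $(n+2)u$. Its weights depend neither on $q$ nor on the initial configuration. \qed

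\section{\label{sec:PTE}Phase Transition on Finite Networks}

\subsection{The threshold}

We now compare the stationary process on $H$, which has $M$ arms, with the process on $G$.

\begin{lemma}\label{lem:local}
Let $\phi$ be a rooted isomorphism from $\ball(o,r)$ onto a ball of radius $r\ge1$ in $H$. Sample a stationary configuration on $H$, transport it to $\ball(o,r)$ by $\phi^{-1}$, and leave all other agents of $G$ uninformed. For the process on $G$ started from this configuration and for $\dist(o,y)\le r/2$,
\[
\big|\Pr(y\text{ is informed at time }t)-\rho(\phi(y))\big|\le e^{3bt-r/2}+\frac{d^{2r+2}(1+\varepsilon t)^2}{M}.
\]
\end{lemma}

\begin{proof}
Use corresponding marks at $z$ and $\phi(z)$ for $z\in\ball(o,r-1)$. By Eq.~(\ref{eq:paths}), the first term bounds the probability that the cone of $(y,t)$ leaves $\ball(o,r-1)$.

On $H$, each search mark carries a uniform label in $\{1,\dots,M\}$. The number of shared search marks up to time $t$ is Poisson with mean at most $\varepsilon td^{r+1}$. So the second term bounds the probability that one of their labels equals another of them, or equals a label initially present in the ball.

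If there is no such coincidence, we define the lifetime on $G$ of each of these arms, and of each initial arm, as the waiting time until its label next turns bad on $H$. These times are independent and exponential with rate $q$. All other lifetimes are sampled independently. Outside the two exceptional events, $y$ and $\phi(y)$ have the same state at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
For (a), the case $p=0$ is trivial. For $p>0$ we have $q\ge q_C/q_O>\kappa$. Apply Lemma~\ref{lem:local} with $y=o$ at each $r$-good vertex, and use Eq.~(\ref{eq:upper}). Letting $N$, then $r$, then $t$ tend to infinity, we obtain
\[
\limsup_N\rho_N\le\varepsilon\int_0^\infty S(s)e^{-qs}\,ds\le(1-p)\,q_I\int_0^\infty S(q_Os)\,e^{-q_Cs}\,ds .
\]
The last integral is finite, which proves (a).

For (b), put $q_0=q_C/q_O$ and choose $q_1\in(q_0,\kappa)$. For $p$ close to $1$, we have $q\in[q_0,q_1]$ and $\varepsilon\le\varepsilon_0$. The other values of $p$ are covered by Eq.~(\ref{eq:trivial}). Fix $p$ close to $1$, take $\nu$ from Proposition~\ref{prop}, and put $t_*=C\ln(1/\varepsilon)$. For $r\ge2t_*$ and every $\phi$ as in Lemma~\ref{lem:local},
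\begin{equation}
\sum_{(y,t)}\nu(y,t)\,\rho(\phi(y))\ge c-e^{3bt_*-r/2}-\frac{d^{2r+2}(1+\varepsilon t_*)^2}{M}.\label{eq:finite}
\end{equation}

Choose $v$ uniformly among the $N'$ vertices of $H_N$ that are $r$-good. Then choose $\phi$ uniformly among the rooted isomorphisms onto the ball around $v$. For fixed $y$ we have $\Pr(\phi(y)=w)=f(w)/N'$, where
\[
f(w)=\sum_{v\ r\text{-good}}\Pr(\phi(y)=w\mid v)\le d^{r+1}.
\]
The number $f(w)$ depends only on the rooted ball of radius $2r$ around $w$. So it takes one common value at all $2r$-good vertices. Only $o(N)$ vertices are not $2r$-good, and $N'/N\to1$. The law of $\phi(y)$ is therefore within $o(1)$ of the uniform law in total variation.

Hence the left side of Eq.~(\ref{eq:finite}) has mean $\rho_N+o(1)$. Letting $N\to\infty$ and then $r\to\infty$ proves (b).
\end{proof}

Periodic lattices of any fixed dimension have $\kappa=0$. They have an echo chamber however slowly the environment changes. By Eq.~(\ref{eq:trivial}) and Theorem~\ref{thm:main}(a), copying there multiplies the return on searching by a bounded factor only.

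The cube-connected cycles \cite{PV} behave differently. These are the Cayley graphs of degree $3$ of the groups $\mathbb Z_2\wr\mathbb Z_m$, with $N=m2^m$. Their balls of radius less than $(m-1)/2$ agree with those of the lamplighter group $\mathbb Z_2\wr\mathbb Z$, which is amenable and has exponential growth. They can be cut into two nearly equal parts by deleting $O(N/\ln N)$ edges, so they are not expanders. Nevertheless they have no echo chamber for small $q_C$.

\subsection{System size}

The proof also bounds the population that is needed to avoid the echo chamber.

\begin{theorem}\label{thm:size}
Let $q_C<\kappa q_O$. There are $c,C>0$ such that the following holds for $p\in[1/2,1)$. If $H$ is vertex-transitive, its vertices are $\lceil C\ln\frac1{1-p}\rceil$-good, and $M\ge(1-p)^{-C}$, then $\rho\ge c$.
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:trivial}), we may take $p$ close to $1$, so that $\varepsilon$ is of order $1-p$. By transitivity, the left side of Eq.~(\ref{eq:finite}) equals $\rho$. Take $r$ to be a large constant times $\ln(1/\varepsilon)$, rounded up. Then the first error term is at most a quarter of the constant in Eq.~(\ref{eq:finite}). The same holds for the second once $M$ exceeds a fixed power of $1/\varepsilon$.
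\end{proof}

For the cube-connected cycles, it is thus enough that $N$ and $M$ exceed a power of $1/(1-p)$. Some power is necessary on every network. Indeed, $\rho$ is at most the mean number of known arms, which is at most $NB/q_C$.

\subsection{Many arms and the critical point}

In the stationary state, let $n_r$ be the number of different good arms known within distance $r$ of a uniformly chosen agent. Call an edge \emph{discordant} if its ends know two different good arms, and let $\chi$ be the mean fraction of discordant edges.

\begin{theorem}\label{thm:many}
Under the assumptions of Theorem~\ref{thm:main}(b), there is $c>0$ such that
\[
\liminf_{p\to1}\liminf_{N\to\infty}\chi\ge c,\qquad
\liminf_{p\to1}\liminf_{N\to\infty}\E(n_r)\ge c\,e^{cr}\quad\text{for all integers }r\ge0.
\]
\end{theorem}

\begin{proof}
Run the stationary process for the time $t=r/(6b)$, and suppose that the chosen agent is informed at time $t$. There are three possibilities for his line of descent. It has at least $r$ steps; or it starts at a search mark within distance $r$; or it carries one of the $n_r$ initial arms, which has stayed good. On any $d$-regular network, Eq.~(\ref{eq:paths}) therefore gives
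\begin{equation}
\rho\le\E\big(\min\{1,\,n_re^{-qr/(6b)}\}\big)+e^{-r/2}+\varepsilon rd^{r+1}.\label{eq:div}
\end{equation}
Together with Theorem~\ref{thm:main}(b), this proves the bound on $\E(n_r)$ for large $r$. For the remaining $r$ we use $\E(n_r)\ge\rho$.

If $n_r\ge2$, the ball contains a self-avoiding walk of at most $2r$ edges whose ends know different arms and whose interior is uninformed. Consider the event that, during the next unit of time, both arms stay good and the only marks in the interior are copy marks that carry the first arm through it. Its probability has a positive lower bound that depends only on $r$, $d$ and upper bounds for $q$ and $\varepsilon$. On this event the ball ends up with a discordant edge. In the stationary state, the ball contains such an edge with probability at most $d^{r+2}\chi$. Hence $\Pr(n_r\ge2)\le C_r\chi$, and Eq.~(\ref{eq:div}) gives
\begin{equation}
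\rho\le C_r\chi+e^{-qr/(6b)}+e^{-r/2}+\varepsilon rd^{r+1}.\label{eq:disc}
\end{equation}
Taking $r$ large and fixed, and then $p\to1$, proves the bound on $\chi$.
\end{proof}

This is the phase with many arms suggested in Ref.~\cite{MNH}. Equation~(\ref{eq:disc}) also settles the critical point for locally tree-like networks. Random regular graphs converge locally to the tree in probability \cite{Bollobas}.

\begin{theorem}\label{thm:tree}
In Theorem~\ref{thm:main}, let $G$ be the $d$-regular tree with $d\ge3$. Then $\limsup_N\rho_N\to0$ as $(p,q_C)\to(1,\kappa q_O)$. In particular, there is an echo chamber if and only if
\[
q_C\ge\frac{b(d-2)}{d}\,q_O .
\]
\end{theorem}

\begin{proof}
Let $N_*$ be the number of informed agents who obtained their present arm by searching. In the stationary state, $\E(N_*)\le\varepsilon N/q$. Every other informed agent is joined to the agent he copied, who still knows the same arm. These $N_1-N_*$ edges are distinct, because the copied agent learned the arm earlier.

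It follows that the mean number of edges between informed and uninformed agents is at most $N[(d-2)\rho+2\varepsilon/q-d\chi]$. Each such edge transmits at rate at most $b/d$. Balancing the gain and loss of informed agents, we get
\[
q\rho\le\varepsilon+\frac bd\Big[(d-2)\rho+\frac{2\varepsilon}q-d\chi\Big].
\]
By Eq.~(\ref{eq:tree}), this implies $b\chi\le|\kappa-q|+\varepsilon(1+2/q)$. The right side tends to $0$ in the stated limit, uniformly in $N$. We insert this in Eq.~(\ref{eq:disc}) and then let $r\to\infty$. This proves the first assertion. The second follows from it and Theorem~\ref{thm:main}.
\end{proof}

\section{\label{sec:con}Conclusions}

We have studied social learning in an rMAB, in continuous time, on regular networks that converge locally to an infinite vertex-transitive graph $G$ of finite degree. Except in item 4, the limit $N,M\to\infty$ is taken first. The results are as follows.

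\begin{enumerate}
\item $q_C>\kappa q_O$: The performance $\E(N_1)/N$ is of order $1-p$. The echo chamber persists in an infinite population.

\item $q_C<\kappa q_O$: The performance is bounded below uniformly in $p<1$. As $p\to1$, neighbors still know different good arms with positive probability, and the mean number of arms in a ball grows exponentially with its radius. This phase is nonempty exactly when $G$ has exponential growth.

\item Tree of degree $d\ge3$: The threshold is $q_Ob(d-2)/d$, which equals $(d-2)q_O$ when agents observe all their neighbors. The transition is continuous, and the critical point belongs to the echo chamber.

\item Finite size: For $q_C<\kappa q_O$ and a transitive network, the lower bound on the performance already holds when the network agrees with $G$ up to a radius $C\ln\frac1{1-p}$ and $M\ge(1-p)^{-C}$.
\end{enumerate}

Several problems remain. The first is the critical point for graphs other than trees, where we expect an echo chamber but have no proof. The second is the value of the performance in the phase with many arms. Our lower bound is not explicit, and we have not shown that a limit exists as $p\to1$. The third is the effect of inhomogeneity. Lemma~\ref{lem:steer} does not use transitivity, but the construction of routes does, and we do not know what replaces $\kappa$ on a general network.

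\appendix

\section{\label{app}Construction of the Routes}

We prove Lemma~\ref{lem:routes}, so we assume $\kappa>0$. A \emph{kernel} is a function $w(y,x)\in[0,1]$ that is invariant under the automorphisms of $G$ and satisfies $w(x,x)=1$ and $\sum_yw(y,o)<\infty$. The weight of a route is $w(\sigma)=\prod_kw(x_{k-1},x_k)$. Let $w^{[n]}(y,x)$ be the supremum of the weights of the routes of length $n$ from $y$ to $x$. Put
\[
W_n(w)=\sum_yw^{[n]}(y,o),\qquad g(w)=\lim_{n\to\infty}\frac1n\ln W_n(w).
\]
The sequence $W_n$ is submultiplicative, so the limit exists and $W_n(w)\ge e^{g(w)n}$.

\emph{Step 1: one route for each starting point is enough.} We show that
\begin{equation}
\liminf_{u\to\infty}g(P_u)/u\ge\kappa.\label{eq:A1}
\end{equation}
For $0<\theta\le1$, put $Z_\theta(t)=\sum_yP_t(y,o)^\theta$. This is finite, since Eq.~(\ref{eq:paths}) gives $P_t(y,o)\le e^{zbt}z^{-\dist(y,o)}$ for every $z\ge1$. It is nondecreasing in $t$, and it is submultiplicative by Eq.~(\ref{eq:sub}). Hence $\psi(\theta)=\lim_tt^{-1}\ln Z_\theta(t)$ exists. The function $\psi$ is finite, convex and nonincreasing on $(0,1]$, with $\psi(1)=\kappa$. It is therefore Lipschitz on $[1/2,1]$, with some constant $C_\psi$.

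Fix $s\in(0,1/2)$, and write $f(y)=P_{nu}(y,o)$ and $F(y)=P_u^{[n]}(y,o)>0$. Summing over the routes of length $n$ from $y$ to $o$, Eq.~(\ref{eq:sub}) gives
\[
f(y)\le\sum_\sigma P_u(\sigma)\le F(y)^s\sum_\sigma P_u(\sigma)^{1-s}.
\]
Hence $\sum_yf(y)F(y)^{-s}\le Z_{1-s}(u)^n$. By H\"older's inequality,
\[
Z_{1/(1+s)}(nu)^{1+s}\le\Big(\sum_yf(y)F(y)^{-s}\Big)\Big(\sum_yF(y)\Big)^s\le Z_{1-s}(u)^n\,W_n(P_u)^s .
\]
We take logarithms, divide by $nus$, and let $n\to\infty$ and then $u\to\infty$. This gives
\[
\liminf_{u\to\infty}\frac{g(P_u)}u\ge\psi\Big(\frac1{1+s}\Big)-\frac1s\Big[\psi(1-s)-\psi\Big(\frac1{1+s}\Big)\Big]\ge\kappa-C_\psi s,
\]
because $0\le\frac1{1+s}-(1-s)\le s^2$. Letting $s\to0$ proves Eq.~(\ref{eq:A1}).

\emph{Step 2: bounded jumps are enough.} Let $P_u^R(y,x)$ be the probability that $(y,0)\to(x,u)$ in at most $R$ steps. We show that for every $\kappa''<\kappa$ and all large $u$, there is $R$ with
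\begin{equation}
g(P_u^R)>\kappa''u.\label{eq:A2}
\end{equation}
Fix $\beta>0$. Take $u$ so large that $g(P_u)>0$ and $1-e^{-bu/d}\ge1/2$. Then $P_u^R(y,x)\ge1/2$ for neighbors $y,x$ and all $R\ge1$. Choose $\lambda$ with $e^{\lambda\beta}\ge2S(u)$, and then $R_0\ge1$ with
\[
\sum_{y:\,\dist(y,o)>R_0}P_u(y,o)\,e^{\lambda\,\dist(y,o)}\le S(u).
\]
Finally choose $R$ such that $P_u^R\ge P_u/2$ for all pairs within distance $R_0$.

Call a jump of a route \emph{long} if its length exceeds $R_0$. Among the routes of length $n$ ending at $o$, those whose long jumps have total length above $\beta n$ have total $P_u$-weight at most $e^{-\lambda\beta n}(2S(u))^n\le1$. In any other route $\sigma$, replace each long jump by unit jumps along a shortest path. Then repeat the last vertex until the length is $n'=\lfloor(1+\beta)n\rfloor$. The new route has the same ends, and its $P_u^R$-weight is at least $2^{-n'}P_u(\sigma)$. Therefore
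\[
W_{n'}(P_u^R)\ge2^{-n'}\big(W_n(P_u)-1\big),\qquad\text{so}\qquad g(P_u^R)\ge\frac{g(P_u)}{1+\beta}-\ln2 .
\]
For small $\beta$ and large $u$, Eq.~(\ref{eq:A1}) now gives Eq.~(\ref{eq:A2}).

\emph{Step 3: speeding up costs little.} Fix $\delta\in(0,1)$ with $\kappa-6b\delta\ge\kappa'$. By Step 2, we can choose $u$ and $R$ such that the kernel $w=P^R_{(1+\delta)u}$ satisfies
\begin{equation}
g\equiv g(w)>\kappa u.\label{eq:A3}
\end{equation}
These are the $u$ and $R$ of the lemma, and $\pi=P_u^R$. We will select routes using the longer time step $(1+\delta)u$ and run them with the time step $u$.

Let $J$ be the least number of steps in a path from $(y,0)$ to $(x,(1+\delta)u)$, with $J=\infty$ if there is none. Then $w(y,x)=\Pr(J\le R)$. If we keep each mark with probability $1/(1+\delta)$ and rescale time, we obtain marks of rate $1$ on $(0,u]$. Hence $\pi(y,x)\ge\E(e^{-\delta J};J\le R)$.

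Put $v(y,x)=\E(e^J;J\le R)$. Equation~(\ref{eq:paths}) gives $\sum_yv(y,x)\le e^{6bu}$, and H\"older's inequality gives $w^{1+\delta}\le\pi v^\delta$. By H\"older's inequality again, every set $\mathcal R$ of routes of length $n$ ending at $o$ satisfies
\[
\Big(\sum_{\sigma\in\mathcal R}w(\sigma)\Big)^{1+\delta}\le e^{6b\delta un}\sum_{\sigma\in\mathcal R}\pi(\sigma).
\]
So Eq.~(\ref{eq:R1}) holds whenever $\sum_{\mathcal R}w(\sigma)\ge e^{\kappa un}$. Also, $w(\sigma)>0$ implies $\pi(\sigma)>0$.

\emph{Step 4: most routes are rarely overtaken.} Put $\alpha=(g-\kappa u)/3>0$. Let $h_\ell(y,x)$ be the probability of a path from $\ball(y,R+1)\times\{0\}$ to $\ball(x,R+1)\times\{(\ell+1)u\}$. Then
\[
\sum_yh_\ell(y,x)\le|\ball(o,R+1)|^2\,S((\ell+1)u)=e^{\kappa u\ell+o(\ell)}.
\]
Hence, if $K$ is large, every $x$ and every $\ell\ge K$ satisfy
\begin{equation}
\big|\{y:\ h_\ell(y,x)>e^{-\alpha\ell}\}\big|\le e^{(g-\alpha)\ell}.\label{eq:A4}
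\end{equation}

Call an interval $(j,k]$ of a route \emph{slow} if $k-j\ge K$ and $h_{k-j}(x_j,x_k)>e^{-\alpha(k-j)}$. Call $k$ \emph{exposed} if it is the right end of a slow interval. Put $\eta'=\eta/2$. If $K$ is large and $k\ge K$ is not exposed, then
\[
\Pr(O_k)\le\sum_{j=0}^{k-K}h_{k-j}(x_j,x_k)\le\frac{e^{-\alpha K}}{1-e^{-\alpha}}\le\eta' .
\]
So a route with fewer than $\eta'n$ exposed indices satisfies Eq.~(\ref{eq:R2}).

Only finitely many routes of length $n$ that end at $o$ have positive $w$-weight. For each $y$ with $w^{[n]}(y,o)>0$, choose a route $\sigma_y$ from $y$ to $o$ of maximal weight. These routes have total weight $W_n(w)\ge e^{gn}$. Discard those with at least $\eta'n$ exposed indices, and let $\mathcal R$ consist of the rest.

We bound the discarded weight. In a discarded route, take the largest exposed index $k$ and a slow interval $(j,k]$. Then take the largest exposed index that is at most $j$, and continue in the same way. This yields at most $n/K$ disjoint slow intervals. They cover all exposed indices, so their total length is at least $\eta'n$. Such a system of intervals is determined by its left ends and its right ends. The number of systems is therefore at most
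\[
\Big(\sum_{i\le n/K}\binom ni\Big)^2\le(eK)^{2n/K}.
\]

Fix one system. For each discarded route with this system, record its vertices at the indices $0$ and $n$ and at the ends of the intervals. Different routes have different records, since their starting points differ. Bound the weight inside each slow interval by $1$, and the weight across each gap of length $m$ by $w^{[m]}$. Now sum over the recorded vertices one at a time, beginning with $x_0$. A gap of length $m$ contributes a factor $W_m(w)$. By Eq.~(\ref{eq:A4}), a slow interval of length $\ell$ contributes at most $e^{(g-\alpha)\ell}$.

There is $C_2\ge1$, independent of $K$, such that $W_m(w)\le C_2e^{(g+\alpha\eta'/4)m}$ for all $m\ge0$. The total discarded weight is thus at most
\[
(eK)^{2n/K}\,C_2^{\,1+n/K}\,e^{gn-3\alpha\eta'n/4}\le C_2\,e^{gn-\alpha\eta'n/2},
\]
provided that $K$ is large. By Eq.~(\ref{eq:A3}), for all large $n$ we have
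\[
\sum_{\sigma\in\mathcal R}w(\sigma)\ge\tfrac12e^{gn}\ge e^{\kappa un}.
\]
Step 3 now gives Eq.~(\ref{eq:R1}), and Lemma~\ref{lem:routes} is proved. \qed

\end{document}
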